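\documentclass[prl,twocolumn,aps]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eop}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Role of calcium and contagious sets in the lifetime of persistent activity of a model neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The duration $L$ of a burst is studied in a discrete-time network of noisy excitatory neurons with calcium-dependent adaptation. Slow synapses connect the network. Fast synapses are wired arbitrarily and act within one time step. We assume that a cell recovers from an ordinary spike, but not from a few forced spikes in a row. At weak noise, and for sizes $N$ up to a power of the inverse probability of a large fluctuation, $\ln\av{L}$ is then bounded above and below by the sizes of the smallest contagious sets of the fast synapses, at two explicit thresholds, with factors independent of the network. Lifetimes can therefore be far shorter than exponential in $N$. Under further conditions on the cells, weights and noise the law is exact: $\av{L}$ is of order $p^{-\kappa}$, where $p\to0$ is the probability of a large miniature and $\kappa$ is the size of the smallest contagious set, and $L$ is asymptotically exponentially distributed.
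\end{abstract}
\maketitle

A circuit that stores information in self-sustained firing keeps it only until a fluctuation stops the firing. The usual remedy is redundancy: many neurons are unlikely to fail together, so the lifetime should grow exponentially with their number $N$. Such growth has been seen in simulations \cite{Kum08}. It has been proved for mean-field networks of stochastic neurons \cite{Loc22}, and for the contact process, above a fixed infection rate, on all connected graphs of bounded degree \cite{Mou16}. But excitation can also stop activity. Simulations show that a synchronous volley may switch a network off \cite{Gut01,Rox04,Uzu19}, that slow NMDA synapses support persistence better than fast AMPA ones \cite{Wan99}, that modular wiring helps \cite{Wan11}, and that with strong synapses the lifetime may hardly depend on $N$ \cite{Gew13}. We know of no theorem that tells which property of the wiring then takes the place of $N$.

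The simplest system showing both persistence and spontaneous halting is the autapse, a cultured neuron connected to itself \cite{Wya05}. Cocco \cite{Coc04} described it by a discrete-time Integrate-and-Fire model with a slow depolarizing current, random synaptic miniatures and a calcium-dependent feedback. She found two ways for a burst to end. The miniatures may be too weak to trigger the next spike. They may also be too strong, so that an early spike overloads the cell with calcium. She left open the extension to a network of such cells.

This letter treats that extension for arbitrary fast wiring. The two halting mechanisms behave very differently in a network. A lack of noise must strike every cell, whereas an excess of noise need only strike a set of cells able to recruit the others. Such \emph{contagious sets} are the basic objects of bootstrap percolation \cite{Cha79,Aiz88}, which is used, under the name of quorum percolation, to describe how bursts \emph{start} in neuronal cultures \cite{Coh10,Orl20}. We show that they also govern how bursts \emph{end}. The main point is that there is no cheaper way: however complicated the spike pattern, the cells whose last spike comes with a large fluctuation always form a contagious set. Theorem~1 gives two-sided bounds on the lifetime for any noise law. Theorem~2 gives the exact exponent and the limiting distribution when one early spike is fatal and ordinary noise can synchronize the cells. Theorem~3 deals with $N\to\infty$ at fixed excitatory noise.

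As in \cite{Coc04}, time $t=0,1,2,\dots$ is counted in intervals $\delta_s$ between miniatures. A cell fires at most once per step. The network is at rest before $t=0$, when a stimulus fires all $N$ cells. Afterwards, cell $i$ receives three inputs:

1. A fast (AMPA) input $w_{ji}\ge0$ from each cell $j$ that has already fired in the current step. The weights are arbitrary. The autaptic weight $w_{ii}$ has no effect, as it reaches a refractory cell.

2. A slow depolarizing current, reset to its maximum by each spike of a cell $j$ with $j\to i$ in a directed \emph{slow graph}. It depends only on the age $s_i(t)\ge1$, the number of steps since the last such spike. Throughout, the slow graph contains all loops $i\to i$ and is strongly connected. Its diameter is $d\le N$, with $d=1$ if $N=1$.

3. A noise $\xi_i(t)$, independent and identically distributed over cells and times. We fix $\eta\ge0$ and call a value \emph{ordinary} if it lies in $[0,\eta]$, and \emph{exceptional} otherwise. The probability of an exceptional value is $q$.

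In addition, each spike lets in an amount $\Delta>0$ of calcium, which decays by a factor $\lambda=e^{-\delta_s/t_{Ca}}$ per step:
\begin{equation}
c_i(t)=\Delta\sum_{t'<t:\ i\text{ fires at }t'}\lambda^{t-t'} .
\end{equation}
We write $b_k=\Delta(1+\lambda+\dots+\lambda^{k-1})$ and $b_\infty=\Delta/(1-\lambda)$. A cell whose latest spike is $s$ steps old has calcium at most $b_\infty\lambda^s$.

The volley at step $t$ is built from the empty set by adding, one at a time and for as long as possible, a cell $i$ such that
\begin{equation}\label{rule}
\xi_i(t)+\sum_{j\text{ already added}}w_{ji}\ \ge\ \Theta\big(s_i(t),c_i(t)\big).
\end{equation}
The final set does not depend on the order, since $w_{ji}\ge0$; we fix one order. The threshold $\Theta(s,c)$ is any function that is nondecreasing in both arguments and bounded in $s$. Adding a constant to $\xi$ and $\Theta$ changes nothing, so the ordinary range may be any bounded interval. For $N=1$, $\Theta$ plays the role of the minimal triggering amplitude of \cite{Coc04}. The basic example is
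\begin{equation}\label{lin}
\Theta(s,c)=\theta-I\mu^s+c,\qquad \mu=e^{-\delta_s/t_D},
\end{equation}
where $t_D$ is the decay time of the slow current.

The burst is over after $M$ silent steps, the time needed for the enhanced release of miniatures to subside. Its duration is
\[
L=\min\{t\ge0:\text{ no spike in }(t,t+M]\}.
\]
Thus some cell fires at $L$, and any $M$ consecutive steps in $[1,L]$ contain a spike.

Let us first look at one cell. After a spike that leaves it with calcium $b$, the lowest threshold that it meets before firing again or falling silent is at least
\[
R(b)=\min_{1\le s\le M}\Theta(s,b\lambda^s),
\]
a nondecreasing function of $b$. We use two conditions.

\smallskip\noindent
(P) \emph{Persistence.} For some $c_*\ge0$,
\[
R(c_*+\Delta)\le0,\qquad h:=\Theta(1,c_*)-\eta>0 .
\]
(O) \emph{Overload.} For some integer $k$, $R(b_k)>\eta$.
\smallskip

\noindent
Under (P), a cell recovers from any spike fired at calcium at most $c_*$, and ordinary noise cannot fire it above $c_*$ without a fast input of at least $h$. Under (O), $k$ spikes in a row leave it beyond the reach of ordinary noise. With (P) we fix integers $1\le s_*\le M$ and $\ell\ge1$ such that
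\begin{equation}\label{star}
\Theta\big(s_*,(c_*+\Delta)\lambda^{s_*}\big)\le0,\qquad b_\infty\lambda^\ell\le c_*+\Delta .
\end{equation}

For the threshold (\ref{lin}) with $I\mu>\theta$, we have $R(b)\le0$ exactly when $b\le b_c=\max_{s\le M}(I\mu^s-\theta)\lambda^{-s}$. Both conditions then hold, for $c_*=b_c-\Delta$ and small $\eta$, in the window
\begin{equation}\label{window}
(1-\lambda)\,b_c<\Delta<b_c-(I\mu-\theta).
\end{equation}
With the time constants $\delta_s=20$~ms, $t_{Ca}=0.33$~s and $t_D=1$~s of \cite{Coc04}, and with $I=3\theta$ and $M\delta_s\ge1$~s, this is about $0.25\,\theta<\Delta<2.1\,\theta$.

Since the age of a cell is at most the time since its own latest spike, no threshold ever exceeds
\[
H=\sup_{s\ge1}\Theta(s,b_\infty\lambda^s).
\]
Let $p=\PP(\xi\ge H)$ be the probability of a miniature large enough to fire any cell. The numbers $h$, $H$, $k$ and $\ell$ do not depend on the network.

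A set $S$ of cells is \emph{$x$-contagious} if the other cells can be ordered so that each receives a total fast weight of at least $x$ from $S$ and from its predecessors. Let $\kappa(x)$ be the smallest size of such a set. For $x>0$ it lies between $1$ and $N$.

\begin{theorem}
Let the fast weights and the noise law be arbitrary. Under {\rm(P)}, with $\gamma=9(\ell+M)Ndq$, we have $\PP(L=t)\le\gamma^{\kappa(h)}$ for every $t$, and
\begin{equation}\label{low}
\av{L}\ \ge\ \tfrac12\big(\gamma^{-\kappa(h)}-1\big).
\end{equation}
Under {\rm(O)},
\begin{equation}\label{up}
\av{L}\ \le\ (k+M)\;p^{-k\kappa(H)}\,(1-q)^{-(k+M)N}.
\end{equation}
\end{theorem}

The dynamics is not monotone, since an extra spike both excites and adapts. The lower bound is obtained instead by reading the burst backwards from its end. Assume (P). When $L<\infty$, let $t_i$ be the time of the last spike of cell $i$ in $[0,L]$. Call $i$ a \emph{seed} if
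\begin{equation}\label{seed}
\xi_i(t_i)>\eta\qquad\text{or}\qquad\xi_i(t_i+s_*)<0,
\end{equation}
with the convention $\xi_i(0)=0$. These are the two halting mechanisms of the isolated cell. Let $S$ be the set of seeds.

\begin{lemma}
If $L<\infty$, every cell outside $S$ fires its last spike at calcium above $c_*$, under a fast input of at least $h$. The set $S$ is $h$-contagious.
\end{lemma}

\emph{Proof.} Let $i\notin S$. It is silent in $(t_i,L+M]$, an interval that contains $t_i+s_*$. Suppose that $c_i(t_i)\le c_*$. At time $t_i+s_*$ its age is then at most $s_*$ and its calcium at most $(c_*+\Delta)\lambda^{s_*}$. By (\ref{star}) its threshold is at most $0\le\xi_i(t_i+s_*)$, so it fires, a contradiction.

Hence $c_i(t_i)>c_*$, and in particular $t_i\ge1$. As $\xi_i(t_i)\le\eta$, rule (\ref{rule}) shows that the cells added before $i$ to the volley at $t_i$ send it a weight of at least $\Theta(1,c_*)-\eta=h$.

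Now order the cells outside $S$ by \emph{decreasing} $t_i$, and break ties by the order within the volley. A cell $j$ added before $i$ at time $t_i$ has $t_j\ge t_i$. It is therefore a seed or a predecessor of $i$. \eop

\smallskip
The seeds could still be spread over a very long time, with the network dying piece by piece. The slow synapses prevent this.

\begin{lemma}
Suppose that $j\to i$, that $j$ fires at $t$, and that $\xi_i(t+s_*)\ge0$. Then $i$ fires in $(t-\ell,\,t+s_*]$.
\end{lemma}

\emph{Proof.} Otherwise, at time $t+s_*$, cell $i$ has age at most $s_*$ and calcium at most $b_\infty\lambda^{\ell+s_*}$. By (\ref{star}) its threshold is at most $0$, and it fires. \eop

\begin{lemma}
For all $t\ge0$ and $n\ge1$, $\ \PP(L=t,\ |S|\ge n)\le\gamma^n$.
\end{lemma}

\emph{Proof.} Put $D=(d+1)(\ell+M)$. Consider a block of steps $(a,a+D]$ with $a\ge0$ and $a+D\le L$, in which all noise values are ordinary. Some cell fires in $(a+d\ell,\,a+d\ell+M]$. Any other cell is reached from it by at most $d$ slow edges, and each application of Lemma~2 moves the spike time back by at most $\ell$ or forward by at most $M$. All the times involved stay in the block. So every cell fires in the block.

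Suppose now that $L=t$ and $|S|\ge n$. We claim that the window $(t-nD,\,t+M]$ contains at least $n$ exceptional values. If $t<nD$, the values (\ref{seed}) of the seeds all lie in the window. If $t\ge nD$, cut $(t-nD,t]$ into $n$ blocks of length $D$. Either each block contains an exceptional value, or one contains none. In the latter case every $t_i$ exceeds $t-nD$, and the values (\ref{seed}) again lie in the window. This proves the claim.

The window holds at most $K=3nNd(\ell+M)$ noise values, because $nD+M\le3nd(\ell+M)$. The probability that at least $n$ of them are exceptional is at most $\binom Kn q^n\le(eKq/n)^n\le\gamma^n$. \eop

\smallskip
\emph{Proof of Theorem 1.} Lemmas 1 and 3 give $\PP(L=t)\le\gamma^{\kappa(h)}$. For any $\beta>0$,
\begin{equation}\label{dens}
\sup_{t<\infty}\PP(L=t)\le\beta\ \Longrightarrow\ \av{L}\ge\tfrac12(\beta^{-1}-1).
\end{equation}
Indeed, we may suppose $L$ finite. Adding to it an independent uniform variable on $[0,1]$ gives a nonnegative variable with density at most $\beta$, whose mean is at least $1/(2\beta)$. This proves (\ref{low}).

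For (\ref{up}), fix an $H$-contagious set of size $\kappa(H)$ and cut time into blocks of $k+M$ steps. Call a block fatal if $\xi\ge H$ on this set during the first $k$ steps, and all other noise values in the block are ordinary. Blocks are fatal independently, with probability at least
\[
\alpha=p^{k\kappa(H)}(1-q)^{(k+M)N}.
\]
Whatever the state before a fatal block, all cells fire at each of its first $k$ steps, since thresholds never exceed $H$. They are left with calcium at least $b_k$. If the next $s-1$ steps are silent, with $s\le M$, all thresholds at the following step are at least $\Theta(s,b_k\lambda^s)>\eta$, and no volley can start. So the last $M$ steps are silent, and $\av L\le(k+M)/\alpha$. \eop

\smallskip
At weak noise the two bounds take the same form.

\begin{corollary}
Assume {\rm(P)} and {\rm(O)}. Suppose that $q\le\epsilon$ and $p\ge\epsilon^J$ for an integer $J$. There is $\epsilon_0>0$, depending only on $k,\ell,M$, such that for $\epsilon<\epsilon_0$ and every network with $N\le\epsilon^{-1/4}$,
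\begin{equation}\label{law}
\frac{\kappa(h)}3\ \le\ \frac{\ln\av L}{\ln(1/\epsilon)}\ \le\ (kJ+1)\,\kappa(H).
\end{equation}
With probability at least $1-3\epsilon$, there are fewer than $3(kJ+3)\kappa(H)$ seeds.
\end{corollary}

\emph{Proof.} Since $Ndq\le\epsilon^{1/2}$, we have $4\gamma\le\epsilon^{1/3}$ for small $\epsilon$. Then (\ref{low}) gives $\av L\ge\gamma^{-\kappa(h)}/4\ge\epsilon^{-\kappa(h)/3}$. Since $Nq\le\epsilon^{3/4}$, the factor $(k+M)(1-q)^{-(k+M)N}$ in (\ref{up}) is at most $1/\epsilon$ for small $\epsilon$. This proves (\ref{law}). Now take $T=\epsilon^{-(kJ+2)\kappa(H)}$ and $n=3(kJ+3)\kappa(H)$. Markov's inequality and Lemma~3 give
\[
\PP(|S|\ge n)\le\av L/T+(T+1)\gamma^n\le3\epsilon .\tag*{$\square$}
\]

The corollary applies, with a fixed $J$, to Poissonian miniatures of fixed quantal size and mean number $m\to0$, with $\epsilon=m$. If $\eta>0$, it applies to Gaussian noise of mean $\eta/2$ and variance $\sigma^2\to0$, with $\epsilon=2e^{-\eta^2/8\sigma^2}$; here $N$ may be exponentially large in $\sigma^{-2}$. Its last statement tells how the burst ends. If $\kappa(H)\ll N$, then by Lemma~1 almost every cell is driven by its neighbors into a last spike at high calcium.

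Suppose now that all nonzero fast weights equal $w$. Then $\kappa(h)$ and $\kappa(H)$ are the sizes of the smallest contagious sets of bootstrap percolation with quorums $r=\lceil h/w\rceil$ and $r'=\lceil H/w\rceil\le\lceil H/h\rceil\,r$. Call the middle term of (\ref{law}) the exponent. Corollary~1 has the following consequences.

1. With all-to-all fast synapses, $\kappa(h)=\min(N,r)$ and $\kappa(H)=\min(N,r')$. The exponent is of order $\min(N,1+h/w)$, uniformly in $N$ and $w$. Beyond $h/w$ cells, its order is set by the strength of one synapse and no longer by the size of the network.

2. Let each cell receive fast synapses from $z$ others. Order the cells at random and take those with fewer than $r'$ earlier inputs. This set is $H$-contagious and has mean size $N\min(1,r'/(z+1))$ \cite{Ack10}. Disjoint cliques of $z+1$ cells have $\kappa(h)=N\min(1,r/(z+1))$. So, when $z+1$ divides $N$, fully connected modules joined only by slow synapses achieve the largest exponent of \emph{all} such wirings, up to a constant factor.

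3. For every $r$ there are parameters in the window (\ref{window}) with $r'=r$ \cite{nota1}. The order of the exponent is then determined on every graph. For $r=2$ it is $\sqrt N$ on a square grid \cite{Bal98} and $\ln N$ on a hypercube \cite{Bal06}. For fixed $r\ge2$ it is, with high probability, $N/(z^{r/(r-1)}\ln z)$ on an Erd\H{o}s--R\'enyi graph of mean degree $1\ll z\ll(N\ln\ln N/\ln^2N)^{(r-1)/r}$ \cite{Fei17}.

Calcium is the cause of this dependence on the wiring. If $R(b_\infty)\le0$, then (\ref{star}) holds with $c_*=\lambda b_\infty$, a level that $c_i(t)$ never exceeds. The first paragraph of the proof of Lemma~1 shows that every cell is a seed. Lemmas 2 and 3 use only (\ref{star}), so $\av L\ge(\gamma^{-N}-1)/2$ for \emph{every} fast wiring. For the threshold (\ref{lin}), when the window (\ref{window}) is nonempty, $N$ thus gives way to $\kappa$ exactly at $\Delta=(1-\lambda)b_c$.

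The constant factors in (\ref{law}) disappear when one early spike is fatal and ordinary miniatures are able to bring the cells into phase. Precisely, suppose that for some $0<c_1\le\Delta$ and some integer $n_0\ge1$,
\begin{equation}\label{sync}
\begin{gathered}
R(b_2)>0,\qquad \sup_s\Theta(s,c_1)<\eta,\\
\Theta(1,c_1\lambda^{n_0-1})>0,\qquad b_\infty\lambda^{n_0}\le c_1 .
\end{gathered}
\end{equation}
The last three conditions say that low noise can hold the cells silent until high noise is able to fire them all.

\begin{theorem}
Fix a network, and assume {\rm(P)} and (\ref{sync}). Let $\xi\ge H$ with probability $p$, and otherwise let $\xi$ follow a fixed law $\nu$ on $[0,\eta]$ whose support contains $0$ and $\eta$. Suppose that $\kappa(h)=\kappa(H_1)=:\kappa$ for some $H_1>\Theta(1,\lambda(\Delta+c_1))-\eta$. Then, for small $p$,
\begin{equation}\label{exact}
C^{-1}p^{-\kappa}\le\av L\le C\,p^{-\kappa},
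\end{equation}
where $C$ may depend on the network but not on $p$. If moreover $\nu$ has a bounded density and $\Theta$ is Lipschitz in $c$, uniformly in $s$, then for all $x\ge0$,
\[
\lim_{p\to0}\PP\big(L>x\av L\big)=e^{-x}.
\]
\end{theorem}

For every quorum $r$ there are a cell of the form (\ref{lin}) and a weight $w$ that satisfy these hypotheses on all graphs at once \cite{nota2}. For them the lifetime exponent \emph{equals} the size of the smallest contagious set of $r$-neighbor bootstrap percolation.

\smallskip
\emph{Proof.} Take $p\le1/2$. Since $q\le p$, Theorem~1 gives
\begin{equation}\label{atom}
\PP(L=t)\le C p^\kappa\quad\text{for all }t,
\end{equation}
and hence the lower bound.

Call a step \emph{low} if all noise values lie in $[0,\zeta]$, and \emph{high} if they all lie in $[\eta-\zeta,\eta]$. Here $\zeta>0$ is so small that the strict inequalities in (\ref{sync}), and the one for $H_1$, remain true with $0$ replaced by $\zeta$ and $\eta$ by $\eta-\zeta$. Low and high steps have probabilities bounded below independently of $p$.

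After a high step every cell has calcium at least $c_1$. Indeed, either it fired and gained $\Delta\ge c_1$, or its threshold exceeded $\eta-\zeta$. Let a \emph{cycle} follow, made of $n_0-1$ low steps and one high step. The low steps are silent, because calcium stays at least $c_1\lambda^{n_0-1}$. At the high step calcium is at most $b_\infty\lambda^{n_0}\le c_1$, so all cells fire. They are left with calcium in $[\Delta,\Delta+c_1]$, whatever the initial state.

At the next step, let $\xi\ge H$ on an $H_1$-contagious set of size $\kappa$, and $\xi\in[\eta-\zeta,\eta]$ elsewhere. All thresholds are below $H_1+\eta-\zeta$, so all cells fire again and reach calcium at least $b_2$. As $R(b_2)>\zeta$, $M$ further low steps are silent. The whole sequence has a fixed length and probability at least $p^\kappa/C$. Independent trials give
\begin{equation}\label{tail}
\PP(p^\kappa L>x)\le Ce^{-x/C},
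\end{equation}
after enlarging $C$. This proves (\ref{exact}).

For the limit law we show that the burst loses its memory, following the pathwise approach to metastability \cite{Cas84}. Drive two copies of the network, in any two states, by the same noise. We claim that for each $\delta>0$ there is $T$, independent of $p$ and of the states, such that with probability at least $1-\delta$ their volleys coincide at all times after the first $T$ steps.

Wait for the first high step that is followed by $j$ cycles. By the argument above, both copies have the same volleys during these cycles. They come out with equal ages, and with calcium levels within $b_\infty\lambda^{jn_0}$ of each other. As long as their volleys agree, their thresholds $u$ steps later differ by $O(\lambda^{jn_0+u})$. A first disagreement requires that, for some cell $i$ and some set $A$ of cells, $\xi_i+\sum_{a\in A}w_{ai}$ reaches one of the two thresholds of $i$ and not the other. This is impossible if $\xi_i\ge H$. Otherwise it has probability $O(\lambda^{jn_0+u})$, since $\nu$ has a bounded density. The sum over $u$ is $O(\lambda^{jn_0})$. Choose $j$ to make it less than $\delta/2$, and then $T$ so that the pattern is completed within $T$ steps with probability at least $1-\delta/2$. This proves the claim.

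Now fix $t$, and let the second copy be triggered from rest at time $t$. Its duration $L'$ has the law of $L$. It is independent of the event $\{L>t-M\}$, which is determined by the noise up to time $t$. If the copies agree after $t+T$, and if $L>t+T$ and $L'>T$, then $L=t+L'$. By (\ref{atom}), the events $\{t-M<L\le t+T\}$ and $\{L'\le T\}$ have probability $O((T+M)p^\kappa)$. Letting $p\to0$ and then $\delta\to0$, we obtain
\[
\sup_{t,t'}\big|\PP(L>t+t')-\PP(L>t)\,\PP(L>t')\big|\longrightarrow0 .
\]
By (\ref{tail}) the variables $p^\kappa L$ are tight and uniformly integrable. By (\ref{atom}) their limit laws have no atoms. Each limit law is memoryless, hence exponential, and its mean is the limit of $p^\kappa\av L$ along the same sequence. Dividing by the mean gives the result. \eop

\smallskip
It remains to let $N$ grow at fixed noise, where $\gamma$ exceeds $1$. The factor $Nd$ can be avoided when the noise is purely excitatory, as miniatures are.

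\begin{theorem}
Assume {\rm(P)}, $\xi\ge0$, and a symmetric slow graph. Then, with $\kappa=\kappa(h)$, for all $N$ and $t$,
\begin{equation}\label{large}
\PP(L=t)\le\min\left\{\Big(\frac{17\,\ell\,q\,N^2}{\kappa^2}\Big)^{\kappa},\ (1-p)^N\right\}.
\end{equation}
\end{theorem}

\emph{Proof.} The second bound holds because step $t+1$ must be silent.

For the first, let $L=t$. For each slow edge $j\to i$, Lemma~2 shows that $i$ fires in $(t_j-\ell,\,t_j+s_*]$. This spike is not later than $L$, since $(L,L+M]$ is silent. Hence $t_i>t_j-\ell$, and by symmetry $|t_i-t_j|<\ell$. By Lemma~1, and because $\xi\ge0$, at least $\kappa$ cells have $\xi_i(t_i)>\eta$. We count the possible choices of $\kappa$ such cells and of their times.

Number the cells in order of first visit by a walk around a spanning tree of the slow graph. This walk has length less than $2N$. Given $i_1<\dots<i_\kappa$, let $\rho_a$ be the distance from $i_{a-1}$ to $i_a$ for $a\ge2$, and put $\rho_1=N$. Then $\sum_a\rho_a\le3N$. Since some cell fires at $t$, the time $t_{i_1}$ lies in $(t-\ell N,t]$. Given $t_{i_{a-1}}$, the time $t_{i_a}$ has at most $2\ell\rho_a$ possible values. By the inequality of arithmetic and geometric means, there are at most $(6\ell N/\kappa)^\kappa$ sequences of times. There are at most $(eN/\kappa)^\kappa$ sets of cells. For each choice, the $\kappa$ noise values all exceed $\eta$ with probability at most $q^\kappa$. Finally, $6e<17$. \eop

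\smallskip
Noise both sustains and halts the burst of an autapse \cite{Coc04}. In a large network the wiring decides which effect prevails. Assume the hypotheses of Theorem~3 and (O), and suppose that every exceptional miniature is large, so that $q=p$, with $0<p\le1/2$. Let $\Lambda$ be any limit point of $N^{-1}\ln\av L$ along a sequence of networks with $N\to\infty$. Combine (\ref{up}), (\ref{dens}) and (\ref{large}). If $\kappa(h)\ge fN$ for a fixed $f>0$, and $17\ell p<f^2$, then
\[
f\ln\frac{f^2}{17\ell p}\ \le\ \Lambda\ \le\ k\ln\frac1p+2(k+M)p .
\]
The rate $\Lambda$ diverges as the large miniatures become rare. If instead $\kappa(H)=o(N)$, then
\[
p\ \le\ \Lambda\ \le\ 2(k+M)\,p .
\]
The rate now vanishes with $p$: the lifetime is exponential in $N$ only because the noise keeps firing some cell.

Under the same assumptions the lifetime need not be monotone in $N$. Take all-to-all fast synapses of fixed weight, with $r>k$, and let $p\to0$. By Theorem~1, $\av L=O(p^{-k})$ for one cell, while $\av L$ is at least of order $p^{-r}$ for $N=r$. For $N=\lceil1/p\rceil$, however, $\av L$ stays \emph{bounded}. Indeed, any $r'$ cells form an $H$-contagious set, and the number of large miniatures per step tends to a Poisson variable of mean one. So $k$ steps with at least $r'$ of them, followed by $M$ steps with none, have probability bounded below, and they end the burst as in the proof of (\ref{up}). For $N\gg1/p$ the lifetime grows again, since $\av L\ge(e^{Np}-1)/2$.

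In conclusion, when calcium entry is strong enough to overload a cell but weak enough to let it persist, the protection that this network offers against weak noise is measured by the number of cells needed to ignite it. This gives a rigorous counterpart, within one model, to the observations that fast excitation endangers persistent activity \cite{Wan99,Gut01} and that modules protect it \cite{Wan11}. The results have limits. The model has no inhibitory cells, and each volley is completed within one refractory step, which excludes fast reentrant waves. For general weights $\kappa(h)$ and $\kappa(H)$ may differ by more than a constant factor, and Theorem~1 then only brackets the exponent. Condition (P) is stronger than noiseless persistence, and we do not claim it for the cells fitted in \cite{Coc04}. Finally, the quorum of a culture can be raised gradually by blocking AMPA receptors \cite{Coh10}. In the regime of Corollary~1, a large enough reduction of fast excitation should make the bursts of a densely connected culture longer.

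\begin{thebibliography}{99}
\bibitem{nota1} Take (\ref{lin}) with $\mu>\lambda$ and $\lambda b_c>I\mu$, which holds for $M\ge2$ and small $\theta>0$. The function $b_\infty\lambda^s-I\mu^s$ decreases as long as it is positive. Hence, in the window (\ref{window}), $H=\theta-I\mu+\lambda b_\infty$, while $h=\theta-I\mu+b_c-\Delta-\eta$. Let $\Delta$ decrease to $(1-\lambda)b_c$, with $\eta\to0$ small enough for (O). Both levels tend to $\theta-I\mu+\lambda b_c>0$. Eventually $(r-1)H<rh$, and $w=H/r$ gives $\lceil h/w\rceil=\lceil H/w\rceil=r$.
\bibitem{nota2} Take (\ref{lin}) with $\Delta=1$ and $\lambda<\mu<1$. Choose $0<\delta<\lambda/(5r)$, $c_1=\delta$, $\eta=3\delta$, $\nu$ uniform, $n_0$ with $b_\infty\lambda^{n_0}\le\delta$, and $0<I<\delta\lambda^{n_0-1}$. As $\theta$ decreases from $I\mu$ to $0$, $\max_{s\ge1}(I\mu^s-\theta)\lambda^{-s}$ increases continuously from $0$ to $\infty$. Choose $\theta$ so that it equals $1+\lambda-\delta$, and take $M$ at least as large as a maximizing $s$. Then (\ref{sync}) holds, and (P) holds with $c_*=\lambda-\delta$ and $\lambda-5\delta<h<\lambda$. One may take $H_1=\lambda$. With $w=\lambda/r$, both $h$ and $H_1$ correspond to the quorum $r$.
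\end{thebibliography}

\end{document}
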